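\documentclass[a4paper,11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tT}{{\scriptscriptstyle\operatorname{T}}}
\DeclareMathOperator{\Div}{div}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Uniqueness and Non-Uniqueness in Discrete Dynamic Transport between Images}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Fitschen, Laus and Steidl interpolate between color images by minimizing a staggered grid version of the Benamou--Brenier energy, with a constrained or a penalized continuity equation. They proved that minimizers exist and conjectured that the constrained model has only one, except for a special family of signals on periodic grids of even length. We disprove this conjecture. For every exponent $p\in(1,2]$ and every number $P\ge2$ of time steps, both models have several minimizers for suitable strictly positive signals, with mirror as well as with periodic boundary conditions. On a periodic grid of even length $4\le N<2P$, the minimizers form a polytope of dimension exactly $P-N/2$ for an open set of signals. We also prove a corrected statement in all dimensions. If no periodic direction has even length, as for RGB images, then the minimizer for strictly positive images is unique once $P$ exceeds an explicit bound. For the penalized model, one bound works for all images with values in $[0,1]$.
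\end{abstract}

\section{Introduction}
The dynamic formulation of optimal transport by Benamou and Brenier~\cite{BB00} turns the interpolation between two densities into a convex problem. Papadakis et al.~\cite{PPO14} discretized it on a staggered grid. Fitschen, Laus and Steidl~\cite{FLS16} extended this discretization to RGB images, using two mirror directions and a periodic color direction of length three. Their first model imposes the continuity equation in the least squares sense. Their second one penalizes it, as Maas et al.~\cite{MRSS15} did in the continuous setting.

The energy is not strictly convex, so it is not clear that these models determine the intermediate images. Existence of minimizers is proved in \cite[Proposition~2]{FLS16}. In \cite[Remark~4]{FLS16} the constrained model is shown to have several minimizers for certain signals on a periodic grid of even length which differ by a multiple of $(1,-1,\dots,1,-1)$. Uniqueness is conjectured there for all remaining cases.

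In this paper we show that the conjecture is false for every number of time steps and for both types of boundary conditions. On periodic grids of even length it even fails on open sets of data. On grids without an even periodic direction, we strengthen the existence result to existence and uniqueness under explicit conditions on the time step.

Later work on related discretizations deals mainly with mesh refinement, see Lavenant~\cite{La21}, Natale and Todeschi~\cite{NT21}, and Ishida and Lavenant~\cite{IL26}. Chen et al.~\cite{CLZ25} prove that primal and dual solutions exist for another staggered scheme. For a finite volume scheme, uniqueness is pointed out as unclear in \cite[Remark~2.4]{NT21}. We know of no earlier answer to the conjecture. Two of our tools are borrowed. Deducing uniqueness from a common velocity field and the continuity equation is a classical argument in continuous transport, and the control of velocities by a duality gap is used in~\cite{NT21,IL26}.

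The paper is organized as follows. Section~\ref{sec:cont} recalls the properties of the energy density. Section~\ref{sec:models} describes the models, states the main theorem and characterizes the minimizers. Uniqueness is proved in Section~\ref{sec:unique}, and the counterexamples are given in Section~\ref{sec:non}. Section~\ref{sec:concl} lists conclusions and open questions. A technical construction is postponed to the Appendix.

\section{Dynamic Optimal Transport}\label{sec:cont}
Throughout, $p\in(1,2]$ and $\frac1p+\frac1q=1$. Dynamic optimal transport minimizes $\iint J_p(m,f)$ subject to $\partial_tf+\nabla\cdot m=0$ and prescribed initial and final densities. Here, for $u\in\R^d$ and $v\in\R$,
\[
J_p(u,v):=\begin{cases}\frac1p|u|^pv^{1-p}&\text{if }v>0,\\ 0&\text{if }(u,v)=(0,0),\\ +\infty&\text{otherwise.}\end{cases}
\]
This is the support function of $\mathcal K_p:=\{(b,a):a+\frac1q|b|^q\le0\}$, see \cite[Lemma~5.17]{Sa15}.

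\begin{remark}\label{rem:D}
To $(b,a)\in\mathcal K_p$ we associate the \emph{velocity} $w:=|b|^{q-2}b$, so that $b=|w|^{p-2}w$ and $|b|^q=|w|^p$. For $v>0$,
\begin{equation}\label{eq:young}
J_p(u,v)-b\cdot u-av=v\,D(u/v,w)-v\bigl(a+\tfrac1q|b|^q\bigr),
\end{equation}
where $D(y,w):=\frac1p|y|^p-|w|^{p-2}w\cdot y+\frac1q|w|^p$ is the Bregman distance of $\frac1p|\cdot|^p$. The function $D$ is continuous, $p$-homogeneous, and positive except for $y=w$, where it vanishes. If $y$ stays bounded and $D(y,w)\to0$, then $y-w\to0$. For $d=1$ and $c\ne0$, it is comparable to $(y-w)^2$ near $(c,c)$.
\end{remark}

\section{Discrete Transport Models}\label{sec:models}
Let $G:=\prod_{i=1}^d\{1,\dots,N_i\}$ be the set of cells. Each direction has mirror or periodic boundary conditions, and we set
\[
\nu:=\text{number of periodic directions with even }N_i .
\]
The RGB model of \cite{FLS16} has $\nu=0$. A flux $m$ assigns a value $m_{i,j}$ to the face between the cells $j$ and $j+e_i$. It vanishes on the boundary faces of mirror directions, while indices in periodic directions are read modulo $N_i$. Its average and divergence in the cell $j$ are
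\[
(Sm)_j:=\tfrac12\bigl(m_{i,j}+m_{i,j-e_i}\bigr)_{i=1}^d,\qquad
(\Div m)_j:=\sum_{i=1}^dN_i(m_{i,j}-m_{i,j-e_i}).
\]
The range of $\Div$ consists of all arrays with mean zero.

Let $P\ge2$. The given images $f^0,f^P\in\R^G$ are nonnegative and not both zero. The unknown $x=(m,f)$ consists of fluxes $m^1,\dots,m^P$ and images $f^1,\dots,f^{P-1}\in\R^G$. For $k=1,\dots,P$ put
\[
u^k:=Sm^k,\qquad v^k:=\tfrac12(f^{k-1}+f^k),\qquad r^k:=P(f^k-f^{k-1})+\Div m^k,
\]
and let $\J^k:=\sum_jJ_p(u^k_j,v^k_j)$ and $\J:=\sum_k\J^k$. Norms and inner products are unweighted sums, with the Euclidean norm on $\R^d$. Let $\bar r$ be the constant array whose value is the mean of $f^P-f^0$. Every residual $r$ has this mean, so $\|r\|_2$ is minimal exactly if $r=\bar r$. Thus the models of \cite{FLS16} are the following.

\medskip\noindent\textbf{Constrained Transport Problem} ($\lambda=\infty$): minimize $E_\infty(x):=\J(x)$ subject to $r=\bar r$.

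\medskip\noindent\textbf{Penalized Transport Problem} ($0<\lambda<\infty$): minimize $E_\lambda(x):=\J(x)+\lambda\|r\|_2^2$.

\medskip\noindent
We write $\M$ for the set of minimizers.

\begin{theorem}\label{thm:main}
Let $p\in(1,2]$, $P\ge2$ and $\lambda\in(0,\infty]$.
\begin{itemize}
\item[\rm i)] The set $\M$ is a nonempty polyhedron. It is bounded if and only if $\nu\le1$. In this case, different minimizers have different intermediate images.
\item[\rm ii)] Let $\nu=0$, let $K:=\sum_iN_i^{1+1/q}$, and let $\mu$ be the smallest entry of $f^0$ and $f^P$. The minimizer is unique if
\begin{equation}\label{eq:a}
\mu P^{1/q}>qdK\,\|f^P-f^0\|_p ,
\end{equation}
and also if $\lambda<\infty$ and
\begin{equation}\label{eq:b}
P^{p-1}>8q\lambda K^p|G|^{1/2}\,\|f^P-f^0\|_2 .
\end{equation}
\item[\rm iii)] Let $d=1$. There is $N_*=N_*(p,P)$ with the following property. On every periodic grid of length $N\ge N_*$, and on every mirror grid of even length $N\ge N_*$, the minimizer is not unique for some strictly positive $f^0,f^P$ whose difference is not a multiple of $((-1)^j)_j$. For $\lambda=\infty$ they can be chosen with equal mass.
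\item[\rm iv)] Let $d=1$, let the grid be periodic of even length $N\ge4$, and let $P\ge N/2$. There is an open subset of $\R^N_{>0}\times\R^N_{>0}$, containing pairs of equal mass, such that for all $(f^0,f^P)$ in this set
\[
\dim\M=P-N/2
\]
and some minimizer has strictly positive intermediate images.
\end{itemize}
\end{theorem}

We begin with existence and the dependence on the data.

\begin{proposition}\label{prop:exist}
There is an $x$ with $r=\bar r$ and $v>0$. The set $\M$ is nonempty, and it is bounded if and only if $\nu\le1$. If $\nu\le1$ and $(f^0,f^P,\lambda)$ ranges over a compact subset of $\R^G_{>0}\times\R^G_{>0}\times(0,\infty]$, then the tuples $(f^0,f^P,\lambda,x)$ with $x\in\M$ form a compact set.
\end{proposition}
\begin{proof}
For $0<k<P$ take $f^k$ constant in space, with linearly interpolated mass. Then $v>0$, and $r=\bar r$ can be solved for $m$.

On a sublevel set $r$ is bounded, hence so are the masses of the $f^k$. Since $v\ge0$, this bounds $v$, and then $f$, $u$ and $\Div m$. So the fluxes are bounded modulo $Z:=\ker S\cap\ker\Div$. The energy is lower semicontinuous and invariant under $Z$, and therefore attains its minimum.

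An element of $\ker S$ vanishes in mirror and odd periodic directions, and alternates along the lines of even periodic directions. If $\nu\le1$, its divergence determines it, so $Z=\{0\}$. If the directions $1$ and $2$ are even periodic, then $m_{1,j}=(-1)^{j_1+j_2}/N_1$, $m_{2,j}=-(-1)^{j_1+j_2}/N_2$ defines a nonzero element of $Z$.

For the last claim replace $E_\lambda$ by $\J+\lambda\|r-\bar r\|_2^2$, with $\infty\cdot0:=0$. This function has the same minimizers and is jointly convex and lower semicontinuous in $(f^0,f^P,1/\lambda,x)$. Its minimal value is finite and convex. Hence this value is continuous for $\lambda<\infty$, and it is continuous in $(f^0,f^P)$ for $\lambda=\infty$. As it increases with $\lambda$, it is upper semicontinuous everywhere. So limits of minimizers are minimizers, and the above bounds are uniform on compact sets.
\end{proof}

A \emph{multiplier} is a family $(b^k_j,a^k_j)\in\mathcal K_p$, $\phi^k_j\in\R$, with $j\in G$ and $1\le k\le P$, such that
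\begin{equation}\label{eq:mult}
S^\tT b^k+\Div^\tT\phi^k=0\quad(k\le P),\qquad a^k+a^{k+1}=2P(\phi^{k+1}-\phi^k)\quad(k<P).
\end{equation}
This notion does not involve the given images. The equations say precisely that
\[
\ell:=\langle b,u\rangle+\langle a,v\rangle+\langle\phi,r\rangle
\]
does not depend on $x$. The \emph{gap} of the multiplier is $\Gamma(x):=\J(x)-\langle b,u\rangle-\langle a,v\rangle\ge0$. We call the multiplier \emph{optimal} if some $x$ satisfies, componentwise,
\begin{equation}\label{eq:opt}
u=wv,\qquad v\ge0,\qquad v\bigl(a+\tfrac1q|b|^q\bigr)=0,\qquad
r=\begin{cases}\bar r&\text{if }\lambda=\infty,\\ \phi/(2\lambda)&\text{if }\lambda<\infty.\end{cases}
\end{equation}

\begin{proposition}\label{prop:opt}
{\rm i)} An optimal multiplier exists. For each such multiplier, $\M$ is the solution set of \eqref{eq:opt}.

{\rm ii)} Let $\lambda=\infty$ and let $\tilde x$ satisfy $\tilde r=\bar r$ and $\tilde v>0$. If $\tilde\Gamma$ is the gap of any multiplier and $w$ is the velocity of an optimal one, then
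\[
\sum_{j,k}\tilde v^k_j\,D\bigl(\tilde u^k_j/\tilde v^k_j,\,w^k_j\bigr)\le\tilde\Gamma(\tilde x).
\]
\end{proposition}
\begin{proof}
By \eqref{eq:young}, the first three conditions in \eqref{eq:opt} are equivalent to $\Gamma(x)=0$, that is, to $(b,a)\in\partial J_p(u,v)$ in every cell. At the point with $r=\bar r$ and $v>0$ from Proposition~\ref{prop:exist}, all arguments of $J_p$ lie in the interior of its domain. So the sum and chain rules for subdifferentials \cite[Theorems~23.8, 23.9]{Ro70} apply, and at a minimizer they give \eqref{eq:mult} and \eqref{eq:opt}. Conversely, for any multiplier we have $\J=\Gamma-\langle\phi,r\rangle+\ell$. Hence
\[
E_\infty=\Gamma+\text{const}\ \text{ on }\{r=\bar r\},\qquad E_\lambda=\Gamma+\lambda\|r-\phi/(2\lambda)\|_2^2+\text{const}.
\]
This proves i). It also shows that $E_\infty(\tilde x)-\min E_\infty$ is at most $\tilde\Gamma(\tilde x)$ and equals the gap of an optimal multiplier at $\tilde x$. Now \eqref{eq:young} gives ii).
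\end{proof}

For a fixed multiplier, \eqref{eq:opt} is a system of linear equations and inequalities. Two solutions with the same $f$ have the same $u$ and $\Div m$, so their fluxes differ by elements of $Z$. This completes the proof of Theorem~\ref{thm:main}~i).

\section{Uniqueness of the Minimizer}\label{sec:unique}
Let $\nu=0$ and fix an optimal multiplier. The difference of two minimizers solves
\begin{equation}\label{eq:hom}
\delta u=w\,\delta v,\qquad\delta r=0,\qquad\delta f^0=\delta f^P=0 .
\end{equation}

\begin{lemma}\label{lem:cfl}
If $K\|w^k\|_p<P$ for all $k$, then \eqref{eq:hom} has only the zero solution.
\end{lemma}
\begin{proof}
Consider one flux component along a grid line of length $N$. In a mirror direction,
\[
m_j=2\sum_{l\le j}(-1)^{j-l}u_l=2\sum_{l>j}(-1)^{l-j-1}u_l ,
\]
and in an odd periodic direction $m_j=\sum_{l=1}^N(-1)^{l-1}u_{j+l}$. In both cases $|m_j|\le\sum_l|u_l|$.

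Suppose that $\delta f^{k-1}=0$. Then $\delta v^k=\frac12\delta f^k$, and H\"older's inequality gives $|\delta m^k_{i,j}|\le\frac12N_i^{1/q}\|w^k\|_p\|\delta f^k\|_\infty$. Therefore
\[
P\|\delta f^k\|_\infty=\|\Div\delta m^k\|_\infty\le K\|w^k\|_p\|\delta f^k\|_\infty .
\]
So $\delta f^k=0$ and $\delta m^k=0$, and the claim follows by induction.
\end{proof}

The energy does not control $w$ where $v$ is small or zero. The next proposition bounds $w$ in all cells. Together with Lemma~\ref{lem:cfl}, it proves Theorem~\ref{thm:main}~ii).

\begin{proposition}\label{prop:w}
Put $g:=f^P-f^0$. For all $k$ the following holds.

{\rm i)} If $\mu>0$, then $\|w^k\|_p\le qd\,P^{1/p}\|g\|_p/\mu$.

{\rm ii)} If $\lambda<\infty$, then $\|w^k\|_p^p\le8q\lambda P\,|G|^{1/2}\|g\|_2$.
\end{proposition}
\begin{proof}
i) Let $\Pi_i$ be the averaging along lines in direction $i$, and let $g_i:=\Pi_{i-1}\cdots\Pi_1g$. On each such line put
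\[
\tilde m_{i,j}:=-\frac1{N_i}\sum_{l=1}^{N_i}\Bigl(1_{\{l\le j\}}-\frac j{N_i}\Bigr)g_{i,l}.
\]
Then $\Div\tilde m=-\sum_i(g_i-\Pi_ig_i)=\bar r-g$. Since $|\tilde m_i|\le\Pi_i|g_i|$, we have $\|S\tilde m\|_p\le d\|g\|_p$. Let $\tilde x$ have the flux $\tilde m$ at every step and the images $f^0+\frac kPg$. Then $\tilde r=\bar r$ and $\tilde v\ge\mu$. Evaluating $\ell$ at $\tilde x$ and at a minimizer $x$ gives
\[
\langle b,\tilde u\rangle+\langle a,\tilde v\rangle=\J(x)+\langle\phi,r-\bar r\rangle\ge0,
\]
because the last term is $0$ or $2\lambda\|r-\bar r\|_2^2$. Hence $\frac\mu q\|b\|_q^q\le-\langle a,\tilde v\rangle\le\|b\|_q\|\tilde u\|_p$. The claim follows from $\|w\|_p=\|b\|_q^{q-1}$.

ii) We use a substitute for the conservation of energy in time. Let $x$ be a minimizer and $h_k:=\lambda\|r^k\|_2^2$. By \eqref{eq:mult}, the formulas $\psi^k:=\phi^k+a^k/(2P)$ and $\psi^{k-1}:=\phi^k-a^k/(2P)$ define $\psi^0,\dots,\psi^P$ consistently, and
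\begin{align*}
Q(k,l)&:=P\bigl(\langle\psi^k,f^l\rangle-\langle\psi^{k-1},f^{l-1}\rangle\bigr)-h_k\\
&\phantom{:}=\langle b^k,u^l\rangle+\langle a^k,v^l\rangle+2\lambda\langle r^k,r^l\rangle-h_k\ \le\ \J^l+h_l=Q(l,l).
\end{align*}
The inequalities $Q(k,k+1)\le Q(k+1,k+1)$ and $Q(k+1,k)\le Q(k,k)$ say that
\[
h_k-\langle a^k,f^k\rangle\ \text{ is nonincreasing},\qquad h_k-\langle a^k,f^{k-1}\rangle\ \text{ is nondecreasing}.
\]
Since $a\le0$ and $f^0,f^P\ge0$, we obtain for every $k$
\[
h_1+h_P\le2\bigl(h_k-\langle a^k,v^k\rangle\bigr)=2\bigl(h_k+(p-1)\J^k\bigr)\le2(h_k+\J^k).
\]
Average over $k$ and compare with the linear interpolation with zero flux. This gives $h_1+h_P\le\frac2PE_\lambda(x)\le2\lambda\|g\|_2^2$, and so $\|\phi^1-\phi^P\|_2\le4\lambda\|g\|_2$. Finally, summing the second equation in \eqref{eq:mult} over time gives
\[
\tfrac1q|w^k_j|^p\le-a^k_j\le2P(\phi^1_j-\phi^P_j).
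\]
Summation over $j$ and the Cauchy--Schwarz inequality finish the proof.
\end{proof}

\section{Non-Uniqueness of the Minimizer}\label{sec:non}
\subsection{One Spatial Dimension}
From now on $d=1$. Multiplying the images and $x$ by $s>0$ turns $E_\lambda$ into $sE_{s\lambda}$. So it suffices to prove parts iii) and iv) for $\lambda=\infty$ and for large $\lambda$. We rescale $m$ by $N/P$ and $r$ by $1/P$, which only multiplies the energy and $\lambda$ by constants. In these units
\[
r^k_j=f^k_j-f^{k-1}_j+m^k_j-m^k_{j-1},
\]
and \eqref{eq:mult} becomes
\begin{equation}\label{eq:mult1}
b^k_j+b^k_{j+1}=2(\phi^k_{j+1}-\phi^k_j),\qquad a^k_j+a^{k+1}_j=2(\phi^{k+1}_j-\phi^k_j).
\end{equation}
On an interval of cells, such a $\phi$ exists if and only if
\begin{equation}\label{eq:curl}
b^{k+1}_j+b^{k+1}_{j+1}-b^k_j-b^k_{j+1}=a^k_{j+1}+a^{k+1}_{j+1}-a^k_j-a^{k+1}_j
\end{equation}
for all neighboring cells and steps. Put
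\[
A(c):=\tfrac1p+|c|^{p-2}c+\tfrac1q|c|^p,\qquad B(c):=A(-c).
\]
Then $A'(c)=(p-1)|c|^{p-2}(1+c)$ for $c\neq0$, $A(-1)=0$ and $A(1)=2$. By \eqref{eq:curl}, velocities $c^k_j$ on an interval define a multiplier with $b=|c|^{p-2}c$ and $a=-\frac1q|c|^p$ if and only if
\begin{equation}\label{eq:node}
A(c^k_j)+B(c^{k+1}_j)=B(c^k_{j+1})+A(c^{k+1}_{j+1}).
\end{equation}
The conditions $r=0$ and $u=cv$ read
\begin{equation}\label{eq:cell}
m^k_j-m^k_{j-1}=f^{k-1}_j-f^k_j,\qquad m^k_j+m^k_{j-1}=c^k_j\bigl(f^{k-1}_j+f^k_j\bigr).
\end{equation}

A reflection of the grid reorders all arrays and changes the signs of $m$, $b$ and $w$. We call invariant objects \emph{symmetric}. A multiplier on an interval extends by reflection across an end face, where the first equation in \eqref{eq:mult1} becomes $0=0$. For symmetric data there is a symmetric minimizer, by convexity.

\begin{lemma}\label{lem:flat}
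Let a minimizer be symmetric about the face between the cells $j-1$ and $j$, and suppose that $u^1_j=v^1_j>0$ and $-u^2_j=v^2_j>0$. Then it lies on a segment of minimizers along which the flux changes only at this face.
\end{lemma}
\begin{proof}
Add $t$ to $m^1_{j-1}$ and $f^1_j$, and subtract $t$ from $m^2_{j-1}$ and $f^1_{j-1}$. This leaves $r$ unchanged. In the steps $1$ and $2$, the pair $(u,v)$ changes by $\frac t2(1,1)$ and $\frac t2(-1,1)$ in the cell $j$, and by $\frac t2(1,-1)$ and $\frac t2(-1,-1)$ in the cell $j-1$. For $|t|\le2\min(v^1_j,v^2_j)$, all four pairs still satisfy $|u|=v$, so that $J_p=v/p$. The sum of the four values of $v$ is constant.
\end{proof}

The following counterexample can be checked by hand.

\begin{example}\label{ex}
Let $p=P=2$, $\lambda=\infty$ and $V:=(\sqrt{15}-1)/2$, so that $V^2+(V+1)^2=8$. On five cells with mirror boundary take
\[
f^0=(21V+61,\ 2,\ 7V-9,\ 2,\ 40-21V),\qquad f^1=(0,\ 40,\ 7V+16,\ 40,\ 0),
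\]
and let $f^2$ be $f^0$ in reverse order. The given signals $f^0,f^2$ are strictly positive. Equation \eqref{eq:cell} holds with the inner fluxes and velocities
\[
m^1=(21V+61,\ 21V+23,\ 21V-2,\ 21V-40),\qquad c^1=(1,\ V+2,\ 3,\ V-1,\ -1),
\]
and with $m^2,c^2$ given by the same vectors in reverse order. Here $A(c)=\frac12(1+c)^2$, and both sides of \eqref{eq:node} equal $4,10,10,4$ for $j=1,\dots,4$. Reflect everything across the left end. By Proposition~\ref{prop:opt} we obtain a minimizer on ten cells, for mirror and for periodic boundary conditions. By Lemma~\ref{lem:flat}, the two central zeros of $f^1$ can be replaced by $(-t,t)$ for any $|t|\le40-21V$.
\end{example}

\subsection{Counterexamples for Every Number of Time Steps}
For general $p$ and $P$ we start from a family of exact solutions on a half-line, into which mass enters only during the first step.

\begin{lemma}\label{lem:half}
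There are numbers $1>z_2>\dots>z_P>0$ and a compact interval $I\subset(1,\infty)$, whose interior contains the solution $\gamma_*>1$ of $B(\gamma_*)+A(z_2)=4$, with the following property. For $\gamma\in I$, the equations \eqref{eq:node} and \eqref{eq:cell} have a solution on the cells $j\ge1$ whose entries depend continuously on $\gamma$ and satisfy:
\begin{itemize}
\item[\rm i)] $c^1_1=\gamma$, and $c^k_1=z_k$ for $k\ge2$;
\item[\rm ii)] $m^k_0=0$ for $k\ge2$, while all other $m^k_j$ and all $f^k_j$ are positive;
\item[\rm iii)] uniformly in $\gamma$, we have $C^{-1}j\le c^k_j\le Cj$ for some $C$, and $j^pm^k_j\to0$ as $j\to\infty$.
\end{itemize}
\end{lemma}
The construction is carried out in Appendix~\ref{app}.

\begin{proof}[Proof of Theorem~\ref{thm:main}~iii)]
Consider the periodic grid with $N\in\{2L+3,2L+4\}$ and the reflection $j\mapsto-1-j$ of the cells. Symmetric objects are determined on the cells $0,\dots,L+1$. We complete the solution of Lemma~\ref{lem:half} on $1,\dots,L$ to a symmetric multiplier and a symmetric competitor with a small gap. All estimates are uniform in $\gamma\in I$.

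\emph{1. The multiplier.} Put $c^1_0:=1$, and define $c^2_0,\dots,c^P_0<1$ successively by \eqref{eq:node} with $j=0$. The first of these equations is
\[
B(c^2_0)=2+B(\gamma)-B(\gamma_*).
\]
Thus $c^2_0+1$ vanishes at $\gamma_*$ and is strictly decreasing in $\gamma$. Let $\gamma=\gamma_*$ and $2\le k<P$. If $-1\le c^k_0<-z_k$, then $0\le A(c^k_0)<B(z_k)$, and hence
\[
A(z_{k+1})<B(c^{k+1}_0)\le B(z_k)+A(z_{k+1})<\tfrac2p+\tfrac2qz_k^p<2 .
\]
This means $-1<c^{k+1}_0<-z_{k+1}$. After shrinking $I$, all $c^k_0$ are therefore defined and continuous in $\gamma$, and $|c^k_0|<1$ for $k\ge3$.

In the cell $L+1$ put $b:=0$ and $a^1_{L+1}:=a^1_L$, and determine the other $a^k_{L+1}$ from \eqref{eq:curl}. Then $a^k_{L+1}=-\frac1q(c^k_L)^p+O(L^{p-1})$, which is negative for large $L$. Reflection gives a multiplier on the periodic grid. For odd $N$ the cell $L+1$ is its own mirror image, which is consistent with $b=0$.

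\emph{2. The competitor.} Let $\eta>0$ be small. In the cell $0$ put
\[
f^1_0:=\eta(1+c^2_0),\quad f^2_0:=\eta(1-c^2_0),\quad f^k_0:=\frac{1-c^k_0}{1+c^k_0}f^{k-1}_0\ \ (k\ge3),\quad f^0_0:=m^1_0+f^1_0 .
\]
Let $m^k_{-1}:=0$ for all $k$. For $k\ge2$, replace $m^k_0$ by $f^{k-1}_0-f^k_0$ and add $f^1_0-f^k_0$ to $f^k_1$. The cell $L+1$ starts with the value $m^1_L$ and collects the incoming flux. That is, it gains $m^k_L$ in step $k$ if $N$ is even and $2m^k_L$ if $N$ is odd.

We obtain strictly positive symmetric data, continuous in $\gamma$, and a competitor $\tilde x$ with $\tilde r=0$ and $\tilde v>0$. In the cells $0$ and $1$ we have $\tilde u/\tilde v=c+O(\eta)$, with equality $\tilde u/\tilde v=c$ in the cell $0$ for $k\ge2$. The cells $2,\dots,L$ do not contribute to the gap. In the cell $L+1$ we have $|\tilde u|\le\tilde v=O(\max_km^k_L)$. By Remark~\ref{rem:D},
\[
\tilde\Gamma(\tilde x)=O(\eta^2)+O\bigl(L^p\max_km^k_L\bigr),
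\]
which is $O(\eta^2)$ for all $L\ge L_0(\eta)$.

\emph{3. The true minimizers.} Let $\lambda=\infty$, and let $w$ be the velocity of an optimal multiplier. For $k\ge2$, the value $\tilde v^k_0$ is comparable to $\eta$, so Proposition~\ref{prop:opt}~ii) gives $D(c^k_0,w^k_0)=O(\eta)$. Fix $\eta$ so small that, for all $L\ge L_0(\eta)$, we have $w^2_0<1$ and $|w^k_0|<1$ for $k\ge3$, and $1+w^2_0$ has the sign of $1+c^2_0$ at both ends of $I$. Fix any such $L$.

A symmetric minimizer has $m^k_{-1}=0$, and hence
\[
(1-w^k_0)f^{k-1}_0=(1+w^k_0)f^k_0 .
\]
Going back from $f^P_0>0$ we get $f^2_0>0$ and $v^2_0=f^2_0/(1-w^2_0)>0$. Also $v^1_0>0$, since otherwise $u^1_0=v^1_0=0$ and so $f^0_0=0$. Consequently $u^2_0+v^2_0=(1+w^2_0)v^2_0$ has opposite signs at the two ends of $I$.

\emph{4. Adjusting the data.} Add a constant $\tau\in[-\tau_0,\tau_0]$ to $f^P$, and let $H(\gamma,\tau)$ be the set of values of
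\[
h=(h_1,h_2):=(u^2_0+v^2_0,\ r^1_0+r^2_0)
\]
over all symmetric minimizers. It is nonempty and convex, and $H$ has a compact graph by Proposition~\ref{prop:exist}. By the same proposition, the inequalities $v^1_0,v^2_0>0$ and the signs of $h_1$ at the ends of $I$ persist for small $\tau_0$ and large $\lambda\le\infty$. For $\lambda=\infty$ we have $h_2=2\tau/P$. So, with $\tau_0$ fixed, $h_2$ has the sign of $\tau$ at $\tau=\pm\tau_0$ for all large $\lambda$.

By compactness these signs also hold near the edges of the rectangle $I\times[-\tau_0,\tau_0]$. After a suitable choice of signs for the two components, the map $y\mapsto y+\eps H(y)$ therefore sends the rectangle into itself for small $\eps>0$. By Kakutani's theorem~\cite{Ka41}, a set-valued self-map of a compact convex subset of $\R^2$ with closed graph and nonempty convex values has a fixed point. Thus $h=0$ for some $(\gamma,\tau)$ and some symmetric minimizer. For $\lambda=\infty$ this forces $\tau=0$, so the masses agree.

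From $m^k_{-1}=0$ we get $2(u^2_0+v^2_0)=2f^1_0+r^2_0$ and $2(v^1_0-u^1_0)=2f^1_0-r^1_0$. Hence $h=0$ implies $u^2_0=-v^2_0$ and $u^1_0=v^1_0$, and Lemma~\ref{lem:flat} gives a segment of minimizers. For small $\eta$ and $\tau_0$, the difference $f^P-f^0$ has the same negative value in the cells $-1$ and $0$, so it does not alternate.

If $N$ is even, the flux between the cells $L+1$ and $L+2$ vanishes along the segment. The periodic problem restricted to such fluxes is the mirror problem. So the segment also consists of minimizers of the mirror problem.
\end{proof}

\begin{remark}
For $\lambda=\infty$, mirror grids of large odd length are covered if we allow one black pixel. Append an empty cell and extend the multiplier to it by reflection. Then \eqref{eq:opt} remains true.

Similarly, \eqref{eq:opt} is preserved if a solution and its multiplier are extended constantly in further directions, with zero components of $m$ and $b$ in these directions. So all our counterexamples lift to higher dimensions, and in particular uniqueness fails for the RGB model for every $P$.
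\end{remark}

\subsection{Open Sets of Counterexamples}
Let the grid be periodic with $N=2n\ge4$, let $P\ge n$, and consider the reflection $j\mapsto N+1-j$. Symmetric $x$ have $m^k_0=m^k_n=0$ and correspond to the mirror problem on the cells $1,\dots,n$. For antisymmetric $x$, the fluxes at the faces $0$ and $n$ are free. Given a symmetric velocity $w$, the antisymmetric part of \eqref{eq:hom} is therefore the kernel of
\[
T_w\colon\R^{(n+1)P}\times\R^{n(P-1)}\to\R^{2nP},\qquad(\delta m,\delta f)\mapsto(\delta u-w\,\delta v,\ \delta r)\ \text{ on the cells }1,\dots,n .
\]
There are $P-n$ more unknowns than equations. To obtain an open set of data, we need an optimal velocity for which $T_w$ is onto.

We identify $y\in\R^n$ with the polynomial $y(z)=\sum_jy_jz^{j-1}$ and use the basis
\[
\pi_i(z):=(1+z)^{n-1-i}(1-z)^i,\qquad i=0,\dots,n-1 .
\]
In the next two lemmas $\eps\downarrow0$, with $n,P,p$ fixed.

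\begin{lemma}\label{lem:base}
There are strictly positive signals of equal mass, depending on $\eps$, for which the constrained mirror problem on $n$ cells has a unique minimizer, and this minimizer satisfies $f>0$ and $u/v=\eps+O(\eps^n)$.
\end{lemma}
\begin{proof}
Define $\theta^k_0:=1$ and, for $i\ge1$, $\theta^0_i:=0$ and $\theta^k_i:=\theta^{k-1}_i-\theta^k_{i-1}-\theta^{k-1}_{i-1}$. Put
\[
\tilde f^k(z):=\sum_{i=0}^{n-1}\eps^i\theta^k_i\pi_i(z),\qquad
\tilde m^k(z):=\sum_{i=0}^{n-2}\eps^{i+1}(\theta^k_i+\theta^{k-1}_i)\frac{\pi_i(z)}{1+z}.
\]
The polynomial $\tilde m^k$ has degree at most $n-2$, so its coefficients form a flux on the inner faces. We have $\tilde f^k-\tilde f^{k-1}+(1-z)\tilde m^k=0$, which is $\tilde r=0$. Since $2\tilde u^k=(1+z)\tilde m^k$, we also have $\tilde u-\eps\tilde v=O(\eps^n)$. Moreover $\tilde f^k_j=\binom{n-1}{j-1}+O(\eps)$. We take $\tilde f^0,\tilde f^P$ as data.

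The constant velocity $\eps$ satisfies \eqref{eq:node}. By Remark~\ref{rem:D}, its gap at $\tilde x$ is $O(\eps^{p+2n-2})$. For an optimal velocity $w$, Proposition~\ref{prop:opt}~ii) and homogeneity give
\[
D\bigl(1+O(\eps^{n-1}),\,w/\eps\bigr)=O(\eps^{2n-2}),
\]
and so $w=\eps+O(\eps^n)$. By Lemma~\ref{lem:cfl} the minimizer is unique. Its $v$ is bounded by the total mass, so $u$ and $m$ are $O(\eps)$ and $f^k=f^0+O(\eps)>0$.
\end{proof}

\begin{lemma}\label{lem:onto}
If $w=\eps+O(\eps^n)$ on the cells $1,\dots,n$, then $T_w$ is onto for small $\eps$.
\end{lemma}
\begin{proof}
Let $(y,\chi)$ be orthogonal to the range. The coefficients of $\delta m^k_0,\dots,\delta m^k_n$ and of $\delta f^k_j$ give
\[
(1+z)y^k(z)=2(1-z)\chi^k(z),\qquad2(\chi^{k+1}_j-\chi^k_j)=-w^k_jy^k_j-w^{k+1}_jy^{k+1}_j .
\]
It suffices to exclude $\|y\|_2=1$. In that case
\[
(1+z)(y^{k+1}-y^k)+\eps(1-z)(y^{k+1}+y^k)=O(\eps^n).
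\]
Write $y^k=\sum_i\zeta^k_i\pi_i$ and $\zeta^k_n:=0$. Since $y^k(1)=0$, we have $\zeta^k_0=0$. Let $\Delta$ and $\Sigma$ be the commuting operations that form the difference and the sum of consecutive terms in $k$. Comparing coefficients of $(1+z)^{n-i}(1-z)^i$ gives
\begin{equation}\label{eq:zeta}
\Delta\zeta_i+\eps\Sigma\zeta_{i-1}=O(\eps^n),\qquad i=1,\dots,n .
\end{equation}
We claim that $\Sigma^l\zeta_{n-l}=O(\eps^{n-l})$ for $l=1,\dots,n-1$. These sequences are nonempty because $P\ge n$. For $l=1$ the claim is \eqref{eq:zeta} with $i=n$. Applying $\Sigma^l$ to \eqref{eq:zeta} with $i=n-l$ gives the step from $l$ to $l+1$.

Thus both $\Sigma^l\zeta_{n-l}$ and $\Delta\zeta_{n-l}$ are $O(\eps)$, which implies $\zeta_{n-l}=O(\eps)$. Hence $y=O(\eps)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}~iv)]
Fix a small $\eps$ and reflect the signals of Lemma~\ref{lem:base} to the periodic grid. Let $(f^0,f^P)$ be any pair close to them, let $\lambda\le\infty$ be large, and split the pair into its symmetric and antisymmetric parts.

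By Proposition~\ref{prop:exist}, a minimizer of the mirror problem for the symmetric part is close to the minimizer of Lemma~\ref{lem:base}. So its images are bounded below by a positive constant, and an optimal multiplier has $w=u/v$ and $a+\frac1q|b|^q=0$ everywhere. By Lemma~\ref{lem:onto} and continuity, $T_w$ has a uniformly bounded right inverse. Reflect the minimizer and the multiplier to the periodic grid.

The right inverse provides a small antisymmetric solution of $\delta u=w\,\delta v$, $\delta r=0$ whose initial and final values are the antisymmetric parts of the data. These parts have mass zero and do not change $\bar r$. Adding this solution to the symmetric minimizer gives a solution of \eqref{eq:opt} for $(f^0,f^P)$, with the same multiplier and with $f>0$.

At this solution all inequalities $v\ge0$ are strict. So $\dim\M$ is the dimension of the solution space of \eqref{eq:hom}. The symmetric part of this space is trivial by Lemma~\ref{lem:cfl}, applied to the mirror grid. The antisymmetric part is $\ker T_w$, which has dimension $P-n$.
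\end{proof}

\section{Summary and Conclusions}\label{sec:concl}
For both models of \cite{FLS16} and all $p\in(1,2]$ we have shown the following.
\begin{itemize}
\item[i)] Uniqueness fails for every number of time steps, for strictly positive signals and both types of boundary conditions. In particular, the conjecture of \cite{FLS16} is false.
\item[ii)] On periodic grids of even length $4\le N<2P$ it fails on an open set of data. With two even periodic directions, the flux is never unique.
\item[iii)] On a fixed grid without even periodic directions, uniqueness holds under \eqref{eq:a} or \eqref{eq:b}. In particular, the penalized RGB model has exactly one minimizer for all images with values in $[0,1]$ if $P^{p-1}>8q\lambda K^p|G|$.
\end{itemize}
Some questions remain open.
\begin{itemize}
\item[1)] The bounds \eqref{eq:a} and \eqref{eq:b} are large for images of realistic size, and we do not claim that they are sharp. For $\nu=0$ we do not know whether the constrained model admits a bound that depends only on the grid and on $p$, or whether uniqueness holds for almost all data when $P$ is fixed.
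\item[2)] The models require $v\ge0$ but not $f\ge0$, and the segments in Theorem~\ref{thm:main}~iii) use this freedom. The additional constraint $f\ge0$ does not remove the counterexamples of part iv). Whether it restores uniqueness for $\nu=0$ is open.
\end{itemize}

\appendix
\section{Proof of Lemma~\ref{lem:half}}\label{app}
We use solutions of the form $c^k_j=\beta_k\xi_j$ with $\xi_j$ of order $j$. The prescribed value $\gamma$ forces $c^1_j/\xi_j$ to be large at $j=1$. To obtain the required decay with positive images, we bring this ratio below $2/p$ at some index $n$, and beyond $n$ we slowly change the decay rate of the flux.

\paragraph{1. Separable velocities.}
Let $\xi_1:=\frac12$ and define $\xi_{j+1}>\max(\xi_j,p/2)$ by
\[
\xi_{j+1}^p-\xi_j^p=\tfrac p2\omega_j,\qquad\omega_j:=\xi_j^{p-1}+\xi_{j+1}^{p-1}.
\]
Since $\xi^{p-1}$ is increasing and concave, $\frac12\le\xi_{j+1}-\xi_j\le1$, and so $j/2\le\xi_j\le j$. With $g_\pm(\beta):=\beta^{p-1}(1\pm\frac{p-1}2\beta)$ we have, for $\beta>0$,
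\begin{equation}\label{eq:sep}
A(\beta\xi_j)-B(\beta\xi_{j+1})=g_-(\beta)\omega_j,\qquad A(\beta\xi_{j+1})-B(\beta\xi_j)=g_+(\beta)\omega_j .
\end{equation}
Here $g_+'>0$, and $g_-$ attains its maximum $\kappa_*:=\frac1p(2/p)^{p-1}$ at $\beta_1:=2/p$. Define $\beta_1>\beta_2>\dots>\beta_P>0$ by $g_+(\beta_{k+1})=g_-(\beta_k)$.

For $\kappa$ slightly larger than $\kappa_*$, define $\hat\beta_2>\dots>\hat\beta_P>0$ by $g_+(\hat\beta_2)=\kappa$ and the same recursion. Then $\hat\beta_k\to\beta_k$ as $\kappa\downarrow\kappa_*$. Put $z_k:=\hat\beta_k/2\in(0,1)$. Since $A(z_2)<2$, the number $\gamma_*>1$ is well defined. Up to the index $n$ chosen below, we set $c^k_j:=\hat\beta_k\xi_j$ for $k\ge2$. By \eqref{eq:sep}, equation \eqref{eq:node} then holds for $k\ge2$ and $j<n$.

\paragraph{2. The first time step.}
Write $c_j:=c^1_j=:t_j\xi_j$ and start with $c_1=\gamma_*$, so that $t_1>2/p$. Equation \eqref{eq:node} for $k=1$ is
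\begin{equation}\label{eq:first}
B(c_{j+1})=A(c_j)-\kappa\omega_j=B(c_j)+2c_j^{p-1}-\kappa\omega_j .
\end{equation}
We have $\xi_2/\xi_1\le3$ and $3^{p-1}\le2p-1$. For $j\ge2$ we have $\xi_{j+1}/\xi_j\le2$, and $2^{p-1}\le p$. Hence
\[
\kappa_*\omega_1\le2p^{1-p}c_1^{p-1},\qquad\kappa_*\omega_j\le\tfrac{1+p}p\,c_j^{p-1}\quad\text{if }j\ge2\text{ and }t_j\ge2/p .
\]
Both constants are smaller than $2$. So for $\kappa$ close to $\kappa_*$, equation \eqref{eq:first} has a unique solution $c_{j+1}>c_j>1$ as long as $t_j\ge2/p$. By \eqref{eq:sep},
\[
B(t_j\xi_{j+1})-B(t_{j+1}\xi_{j+1})=(\kappa-g_-(t_j))\,\omega_j\ge(\kappa-\kappa_*)\,\omega_j .
\]
Since $0<B'(c)\le c^{p-1}$ for $c>1$, it follows that $t_j-t_{j+1}\ge(\kappa-\kappa_*)t_1^{1-p}/\xi_{j+1}$. Thus there is a first index $n$ with $t_n<2/p$.

For $\kappa=\kappa_*$, the sequence $\frac2p\xi_j$ also solves \eqref{eq:first} and exceeds $1$ for $j\ge2$. Monotonicity of $A$ and $B$ then gives $t_j>2/p$ for all $j$. By continuity, $n\to\infty$ as $\kappa\downarrow\kappa_*$. Moreover $t_n\to2/p$, because $c_n>c_{n-1}\ge\frac2p\xi_{n-1}$.

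Put $\hat\beta_1:=t_n$. Given a small $\delta>0$, depending only on $p$ and $P$, we can therefore fix $\kappa$ such that
\begin{equation}\label{eq:choice}
n>1/\delta,\qquad1<c_1<\dots<c_n,\qquad\hat\beta_1<2/p,\qquad|\hat\beta_k-\beta_k|<\delta\quad(1\le k\le P).
\end{equation}
Keeping $\kappa$ and $n$, we now run \eqref{eq:first} from $c_1=\gamma$. For $\gamma$ in a small compact neighborhood $I$ of $\gamma_*$, the solution is continuous in $\gamma$ and \eqref{eq:choice} remains true.

\paragraph{3. Images and fluxes for $j\le n$.}
Let $\Phi_0:=0$, $\Phi_1:=1$ and $\Phi_j:=\frac{2\xi_j+1}{2\xi_j-1}\Phi_{j-1}$ for $j\ge2$. The positive numbers $\rho_j:=\Phi_j-\Phi_{j-1}$ satisfy $\Phi_j+\Phi_{j-1}=2\xi_j\rho_j$. They are nondecreasing, because $(2\xi_{j+1}-1)\rho_{j+1}=(2\xi_j+1)\rho_j$. Define $\alpha_0,\dots,\alpha_P>0$ by $\alpha_1=1$ and $(2+\hat\beta_k)\alpha_k=(2-\hat\beta_k)\alpha_{k-1}$. The formulas
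\begin{equation}\label{eq:near}
f^k_j=\alpha_k\rho_j,\qquad m^k_j=(\alpha_{k-1}-\alpha_k)\Phi_j
\end{equation}
solve \eqref{eq:cell} wherever $c^k_j=\hat\beta_k\xi_j$. We use them for $f^1,\dots,f^P$ and $m^2,\dots,m^P$ on $j\le n$, and also for $f^0_n$ and $m^1_n$.

The remaining values of $f^0$ and $m^1$ are determined backwards in $j$ by \eqref{eq:cell}, in the form
\[
2m^1_{j-1}=(c_j-1)f^0_j+(c_j+1)\rho_j,\qquad2m^1_j=(c_j+1)f^0_j+(c_j-1)\rho_j .
\]
If $j\ge2$ and $f^0_j>0$, the first equation gives $2m^1_{j-1}>(c_{j-1}-1)\rho_{j-1}$, and the second one then gives $f^0_{j-1}>0$. So all these values are positive, including $m^1_0$.

\paragraph{4. Velocities for $j\ge n$.}
From here on, the constants in $O(\delta)$ depend only on $p$ and $P$. Put $c^1_j:=\hat\beta_1\xi_j$. We construct $c^2,\dots,c^P$ successively such that \eqref{eq:node} holds and, for $j\ge n$,
\begin{equation}\label{eq:ind}
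c^k_j=(\beta_k+O(\delta))\xi_j,\qquad A(c^k_j)-B(c^k_{j+1})=(g_-(\beta_k)+O(\delta))\omega_j .
\end{equation}
For $k=1$ this follows from \eqref{eq:sep}. Assume it for some $k<P$, and let $\beta^\pm:=\beta_{k+1}\pm C\delta$. For $C$ large and $\delta$ small we have $\beta^-\xi_n>1$ and
\[
g_+(\beta^-)\omega_j\le A(c^k_j)-B(c^k_{j+1})\le g_+(\beta^+)\omega_j .
\]
Both $A$ and $B$ increase on $[1,\infty)$. So if $c^{k+1}_j\in[\beta^-\xi_j,\beta^+\xi_j]$, then by \eqref{eq:sep} equation \eqref{eq:node} has a unique solution $c^{k+1}_{j+1}\in[\beta^-\xi_{j+1},\beta^+\xi_{j+1}]$. Starting from $j=n$, we obtain the first relation in \eqref{eq:ind} for $k+1$. The second one follows from
\[
A(c^{k+1}_j)-B(c^{k+1}_{j+1})=2(c^{k+1}_j)^{p-1}+2(c^{k+1}_{j+1})^{p-1}-\bigl(A(c^k_j)-B(c^k_{j+1})\bigr)
\]
and $2\beta^{p-1}-g_+(\beta)=g_-(\beta)$.

\paragraph{5. Images and fluxes for $j>n$.}
For positive fluxes put $\sigma^k_j:=\xi_j(m^k_j-m^k_{j-1})/(m^k_j+m^k_{j-1})$. Then \eqref{eq:cell} is equivalent to
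\begin{equation}\label{eq:far}
f^{k-1}_j=\frac{u^k_j}{\xi_j}\Bigl(\frac{\xi_j}{c^k_j}+\sigma^k_j\Bigr),\qquad
f^k_j=\frac{u^k_j}{\xi_j}\Bigl(\frac{\xi_j}{c^k_j}-\sigma^k_j\Bigr).
\end{equation}
Choose $s_\infty$ with $-1/\hat\beta_1<s_\infty<-p/2$ for all $\gamma\in I$. Choose a sequence $(s_j)_{j\ge n}$ with $s_n=\frac12$, with $0\le s_{j-1}-s_j\le\delta/j$, and with $s_j=s_\infty$ for large $j$. Define $m^1$ by $\sigma^1_j=s_j$, that is,
\[
m^1_j=\frac{\xi_j+s_j}{\xi_j-s_j}\,m^1_{j-1}.
\]
Then \eqref{eq:far} gives $f^0_j>0$. For large $j$ the factor is at most $e^{2s_\infty/j}$, so $m^1_j=O(j^{2s_\infty})=o(j^{-p})$.

We show by induction on $k$ that the solution can be continued with $0<m^k_j\le Cm^1_j$ and $\sigma^k_j=s_j+O(\delta)$. These properties imply
\begin{equation}\label{eq:fk}
f^k_j=\frac{u^k_j}{\xi_j}\bigl(1/\beta_k-s_j+O(\delta)\bigr)>0,
\end{equation}
because $1/\beta_k-s_j\ge(p-1)/2$. Let $k<P$. By the first equation in \eqref{eq:far}, the flux $m^{k+1}$ is determined by its value at $n$ and by
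\[
\Lambda_j(m^{k+1})=f^k_j,\qquad\Lambda_j(m):=\tfrac12\bigl(1+1/c^{k+1}_j\bigr)m_j-\tfrac12\bigl(1-1/c^{k+1}_j\bigr)m_{j-1}.
\]
As $c^{k+1}_j>1$, the solution of this linear recursion increases with the initial value and with the right-hand side. We compare it with
\[
\tilde m_j:=R(s_j)\,m^k_j,\qquad R(s):=\frac{1/\beta_k-s}{1/\beta_{k+1}+s}.
\]
Since $s_\infty=-p/2+O(\delta)$ and $1/\beta_{k+1}>p/2$, the function $R$ is Lipschitz and bounded between two positive constants on $[s_\infty,\frac12]$, uniformly for small $\delta$. By \eqref{eq:near} we have $m^{k+1}_n=(1+O(\delta))\tilde m_n$. Using $|s_j-s_{j-1}|\le\delta/\xi_j$ and \eqref{eq:fk}, we get
\[
\Lambda_j(\tilde m)=\frac{u^k_j}{\xi_j}\Bigl(R(s_j)\bigl(1/\beta_{k+1}+s_j\bigr)+O(\delta)\Bigr)=(1+O(\delta))f^k_j .
\]
Monotonicity gives $m^{k+1}_j=(1+O(\delta))\tilde m_j$ for all $j\ge n$. In particular $u^{k+1}_j=(R(s_j)+O(\delta))u^k_j$. Inserting this and \eqref{eq:fk} into the first equation in \eqref{eq:far} for $k+1$ yields $\sigma^{k+1}_j=s_j+O(\delta)$. This completes the induction.

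Every entry is obtained in finitely many steps that are continuous in $\gamma$, and all bounds are uniform on $I$. So i)--iii) hold.\qed

\end{document}
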